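# Divergence of Exact and High-Degree SIMEX Extrapolation with Gaussian Pseudo-Errors and a Conditionally Poisson Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the extrapolation step of SIMEX can be refined when a covariate is measured by a Poisson count, the pseudo-errors are Gaussian, and the simulation average is replaced by its expectation. In linear regression with equal areas, finite variances and a nonzero slope, the exact (analytic) extrapolant has the wrong sign and diverges at an explicit exponential rate in the sample size $N$. Polynomial extrapolants, fitted by Chebyshev-weighted least squares, are strongly consistent when their degree tends to infinity and stays below a small multiple of $N$. This order cannot be improved: beyond a larger multiple of $N$, every range of degrees $[K/2,K]$ contains an exponentially large estimate. The lower bound holds for any slope estimator that respects a change of units, under moment and nondegeneracy conditions, and applies to truncated logistic and Cox estimators.

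## 1. Introduction

A regression slope is biased when the density of a marker is replaced by a count from a small sampled region. Simulation-extrapolation (SIMEX; Cook and Stefanski, 1994) addresses such bias by adding pseudo-errors whose variance is $\lambda$ times that of the measurement error. The average naive estimate traces a curve $G(\lambda)$ for $\lambda>0$, and this curve is extrapolated to $\lambda=-1$. The remaining bias is usually attributed to an imperfect extrapolant, with linear regression regarded as the case where the right extrapolant is known (see, e.g., Shaw and Shepherd, 2026).

The theory of SIMEX has two strands. Carroll et al. (1996) let $N\to\infty$ and assume that the limiting curve lies in a known parametric family. Stefanski and Cook (1995) keep $N$ fixed and extrapolate $G$ itself. For normal errors and estimators that extend to suitable entire functions, they show that exact extrapolation amounts to adding imaginary noise and removes the measurement error bias.

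For Poisson surrogates, Li et al. (2004) obtain corrected estimators in linear regression. Yang, Lesperance and Nathoo (2025) propose POI-SIMEX, which uses Gaussian pseudo-errors with a variance estimated from the counts. They define the estimator by letting $\lambda\to-1$ at fixed $N$, and prove strong consistency under conditions (R1)–(R3) that allow limits to be interchanged. In particular, (R1) requires uniform convergence of $G$ on a set that has $-1$ as a limit point. They name the Cox model as the next case to be studied.

The least squares slope is not an entire function of the covariate, so the fixed-sample theory does not apply to it. Jiao and Han (2020) show, in a binomial model, that bootstrap bias correction can diverge when iterated indefinitely. We know of no corresponding result for SIMEX in regression, and of no bound on the degree of extrapolant that a sample can support.

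Our main contribution is such a bound. We make the following specific contributions: 1) a finite-sample lower bound on Chebyshev-weighted polynomial extrapolants for equivariant slope estimators, under moment and nondegeneracy conditions; 2) a proof that, in linear regression with equal areas and a nonzero slope, the exact extrapolant violates (R1) and diverges, together with its exact exponential rate; 3) a matching upper bound in that model, showing that the usable degrees extend to order $N$ and no further.

Yang et al. do not specify the meaning of $G(\lambda)$ for $\lambda<0$. One can either extrapolate the simulated curve or substitute an imaginary $\lambda^{1/2}$ into the least squares formula. We show that the two readings disagree. Under the second, their conclusion for the slope is true, and we prove it without (R1)–(R3).

Section 2 defines the curve and its extrapolants. Section 3 proves the general lower bound, and Section 4 treats linear regression. Section 5 gives a numerical example, and Section 6 discusses the scope of the results.

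## 2. Error Model and Extrapolation Framework

### 2.1 Model assumptions

Subject $i=1,\dots,N$ has a response $Y_i$, an unobserved density $X_i>0$, a known area $A_i$ and a count
$$W_i\mid X_i\overset{\text{ind}}{\sim}\text{Poisson}(X_iA_i).$$
Let $V=(W_i/A_i)_{i\le N}$ and suppose $\bar V>0$. POI-SIMEX estimates the error variances by $\hat\sigma_i^2=\bar V/A_i$, and we put $D=\operatorname{diag}(\hat\sigma_i)$.

In all statements about $N\to\infty$, the areas are $A_i=1$ and the $X_i$ are i.i.d. with $E[X]=m$ and $E[X^2]<\infty$. The common estimate $\hat\sigma^2=\bar W$ then tends to $m$ almost surely. The proofs are unchanged if the true variance $m$ is used.

With the other data held fixed, a naive slope estimator is a Borel function $T(v)$ of the covariate vector $v\in\mathbb R^N$. We call it *equivariant* if
$$T(cv)=T(v)/c\qquad\text{for all real }c\ne0 .$$
An estimator is equivariant whenever it optimizes a criterion in which the slope and the covariate enter only through their product. Here $T$ is set to $0$ if there is no unique optimizer. Least squares, generalized linear models, quantile regression and the Cox partial likelihood are all of this type.

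### 2.2 The SIMEX curve and its extrapolants

As in the theorem of Yang et al., we replace the simulation average by its conditional expectation given the data:
$$G(\lambda)=E_U\,T(V+\lambda^{1/2}DU),\qquad U\sim N(0,I_N),\quad\lambda>0 .$$

Fix a simulation range $(0,\Lambda]$ on which $G$ is bounded. Fit a polynomial of degree at most $K$ to $G$ by least squares with the Chebyshev weight $\{\lambda(\Lambda-\lambda)\}^{-1/2}$, and let $\hat\beta_{[K]}$ be its value at $-1$. Define
$$c_n(f)=\frac1\pi\int_0^\pi f\big(\Lambda\sin^2(\theta/2)\big)\cos n\theta\,d\theta,\qquad r(t)=\frac{(\sqrt t+\sqrt{t+\Lambda})^2}{\Lambda},$$
and write $c_n=c_n(G)$ and $r=r(1)>1$. The fit is a partial sum of the Chebyshev series of $G$ in the variable $1-2\lambda/\Lambda$. Since $r+r^{-1}=2(1+2/\Lambda)$,
$$\hat\beta_{[K]}=c_0+\sum_{n=1}^Kc_n\,(r^n+r^{-n}).\tag{1}$$

The next result shows that $G$ also has an unambiguous *exact* extrapolant, namely its analytic continuation.

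**Proposition 2.1.** *Let $T$ be equivariant with $\ell^2=E_U[T(DU)^2]<\infty$, and let $b=\|D^{-1}V\|^2/2$. Then $G$ is an entire function of $1/\lambda$, and*
$$|G(\lambda)|\le\ell\,|\lambda|^{-1/2}e^{b/|\lambda|},\qquad\lambda\in\mathbb C\setminus\{0\}.\tag{2}$$
*If $G$ is bounded on $(0,\Lambda]$ and not identically zero, it has an essential singularity at $\lambda=0$.*

*Proof.* Put $x=D^{-1}V$ and $s=\lambda^{-1/2}>0$. Equivariance and a shift of the Gaussian density give
$$G(\lambda)=s\,E_U\,T\{D(U+sx)\}=s\,e^{-bs^2}E_U\big[T(DU)\,e^{s\,x^\top U}\big].$$
The right side is entire in $s$. It is even in $s$, because $T$ is odd and $U$ is symmetric, so it is entire in $s^2=1/\lambda$. By the Cauchy–Schwarz inequality, its modulus is at most
$$|s|\,\ell\exp\{-b\operatorname{Re}(s^2)+2b(\operatorname{Re}s)^2\}=|s|\,\ell\,e^{b|s|^2},$$
which is (2).

Boundedness on $(0,\Lambda]$ excludes a pole at $0$. If the singularity were removable, $G$ would be entire and would vanish at infinity by (2). Liouville's theorem would then give $G\equiv0$. ∎

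The singularity lies between the simulation range and the target $\lambda=-1$.

## 3. A lower bound for polynomial extrapolation of equivariant slope estimators

The following theorem holds for each data set and for arbitrary areas. Its proof is a quantitative form of a classical idea of Wigert (1900): if a power series has a single singularity, at $1$, then its coefficients behave almost like a polynomial in their index.

**Theorem 3.1.** *Assume the following conditions:*

*(C1) $T$ is equivariant and $\ell<\infty$.*

*(C2) $L=\max\{\ell\Lambda^{-1/2},\ \sup_{0<\lambda\le\Lambda}|G(\lambda)|\}<\infty$.*

*(C3) The average height $c_0$ of the simulated curve is nonzero.*

*Then, for every $0<\eta\le1/2$ and every integer*
$$K\ge\frac{220\,b}{\Lambda\eta^3}+\frac1\eta\log\frac{4L}{|c_0|},\tag{3}$$
*we have*
$$\max_{(1-\eta)K-1\le n\le K}|\hat\beta_{[n]}|\ \ge\ \frac{|c_0|}{4}\left\{r^{1-\eta}\Big(\frac{\eta}{2e}\Big)^{\eta}\right\}^{K}.$$

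*Proof.* Let $g(q)=G\{-\Lambda(1-q)^2/(4q)\}$. By Proposition 2.1, $g$ is analytic on $\mathbb C\setminus\{1\}$, with $g(0)=0$. On the unit circle, $g(e^{i\theta})=G(\Lambda\sin^2(\theta/2))$ is bounded by $L$ and even in $\theta$. Hence
$$c_n=\frac1{2\pi i}\oint_{|q|=1}g(q)\,q^n\,\frac{dq}q.\tag{4}$$

We first construct a polynomial that is very small near the singularity. Let $j=\lfloor\eta K\rfloor$ and $p=K-j\ge1$, and define
$$\Pi(q)=\frac{K!}{(p-1)!\,j!}\int_q^1t^{p-1}(1-t)^j\,dt .$$
The beta integral gives $\Pi(0)=1$. Expanding $(1-t)^j$ shows that
$$\Pi(q)=1-\sum_{n=p}^K\alpha_nq^n,\qquad\sum_{n=p}^K|\alpha_n|\le\binom Kj2^j\le\Big(\frac{2e}\eta\Big)^{\eta K}.\tag{5}$$
The last step uses $\binom Kj\le(eK/j)^j$ and the fact that $(2eK/u)^u$ increases on $0<u\le K$.

Let $\delta=\eta e^{-2}$, and consider the lens $\Omega=\{|q|\le1,\ |q-1|\le\delta\}$. For $q\in\Omega$, integration along the segment from $q$ to $1$ gives
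$$|\Pi(q)|\le\binom K{j+1}\delta^{j+1}\le\Big(\frac{e\delta}\eta\Big)^{j+1}\le e^{-\eta K}.\tag{6}$$

Because $g(0)=0$, the function $g(q)\Pi(q)/q$ is analytic on $\mathbb C\setminus\{1\}$. By (4), (5) and Cauchy's theorem on the part of the unit disc outside $\Omega$,
$$c_0-\sum_{n=p}^K\alpha_nc_n=\frac1{2\pi i}\oint_{\partial\Omega}g(q)\,\Pi(q)\,\frac{dq}q .$$

The boundary of $\Omega$ consists of two arcs, each of length at most $\pi\delta$. On the arc of the unit circle, $|g(q)/q|\le L$. On the arc $|q-1|=\delta$, we have $1/|\lambda|=4|q|/(\Lambda\delta^2)$ and $1-\delta\le|q|\le1$, so (2) gives
$$\Big|\frac{g(q)}q\Big|\le\frac{2L}{\delta\sqrt{1-\delta}}\exp\Big(\frac{4b}{\Lambda\delta^2}\Big).$$
Now $\delta/2+(1-\delta)^{-1/2}\le2$ and $4e^4\le220$. Therefore, by (6) and (3),
$$\Big|c_0-\sum_{n=p}^K\alpha_nc_n\Big|\le2L\exp\Big(\frac{220\,b}{\Lambda\eta^2}-\eta K\Big)\le\frac{|c_0|}2 .$$

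By (5), some $n\in[p,K]$ has $|c_n|\ge\frac12|c_0|\{\eta/(2e)\}^{\eta K}$. Since $n\ge(1-\eta)K$, equation (1) gives
$$|\hat\beta_{[n]}-\hat\beta_{[n-1]}|\ge|c_n|\,r^{(1-\eta)K}.$$
One of these two estimates is at least half as large in absolute value. ∎

**Corollary 3.2.** *Assume (C1)–(C3).*

*(a) For a fixed data set, $\limsup_{K\to\infty}|\hat\beta_{[K]}|^{1/K}=r>1$.*

*(b) For each $C_0$ there is a constant $C=C(C_0,\Lambda)$ such that, if $b\le C_0N$, $L\le e^N$ and $|c_0|\ge e^{-N}$, then*
$$\max_{K/2\le n\le K}|\hat\beta_{[n]}|\ge r^{K/2}\qquad\text{for all integers }K\ge CN.\tag{7}$$

*Proof.* For (a), let $K\to\infty$ and then $\eta\to0$ in Theorem 3.1. The reverse inequality follows from $|\hat\beta_{[K]}|\le(2K+1)Lr^K$.

For (b), choose $\eta\le1/4$ with $r^{1-\eta}\{\eta/(2e)\}^\eta\ge r^{3/4}$, and take
$$C=\max\Big\{\frac{220\,C_0}{\Lambda\eta^3}+\frac4\eta,\ \frac{12}{\log r}\Big\}.$$
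For $K\ge CN$, condition (3) holds, $(1-\eta)K-1\ge K/2$, and $\frac14e^{-N}r^{3K/4}\ge r^{K/2}$. ∎

The upper bound in (a) holds for every bounded curve. SIMEX curves therefore attain the largest possible exponential rate of divergence.

We next verify the conditions for logistic regression with an intercept and for the Cox model with right censoring, in each case with a single covariate. Let $l(\beta;v)$ be the profile log-likelihood or the Breslow log partial likelihood, respectively, and write $v_c=v-\bar v\mathbf 1$.

Gaussian pseudo-data make the unrestricted maximizer infinite with positive probability, so some truncation is needed for $G$ to exist. We let $T(v)$ maximize $l$ subject to $|\beta|\,\|v_c\|\le N$. This allows an effect of up to $\sqrt N$ per standard deviation and preserves equivariance.

The score at zero is $l'(0;v)=R^\top v$. In the logistic model, $R_i=Y_i-\bar Y$. In the Cox model, $R_i$ is the event indicator minus the Nelson–Aalen estimate at the $i$th observed time.

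**Corollary 3.3.** *In either model, suppose that the counts are associated with the outcome, in the sense that almost surely $\|R\|^2=O(N)$ and $\liminf_N|R^\top W|/N>0$. Then there is a constant $C$ such that, almost surely, (7) holds for all large $N$.*

*Proof.* Fix a data sequence on which these assumptions and the strong laws for $W$ and $W^2$ hold. We have $b/N\to E[W^2]/(2m)$.

Let $v=W+\lambda^{1/2}\hat\sigma U$ with $0<\lambda\le\Lambda$. The function $\|\cdot\|^{-2}$ is superharmonic in dimension $N-1\ge4$, so
$$E_U[T(v)^2]\le N^2E_U\|v_c\|^{-2}\le N^2\|W_c\|^{-2}=O(N).$$
Also $\ell^2\le N^2/\{\hat\sigma^2(N-3)\}$. Thus $L=O(\sqrt N)$.

It remains to bound $|c_0|$ from below. In both models $l$ is analytic and concave in $\beta$, with $-l''\le N\|v_c\|^2$. Indeed, in the Cox model $-l''$ is a sum of at most $N$ weighted variances of the $v_i$. In the logistic model it is $\min_u\sum_i\pi_i(1-\pi_i)(v_i-u)^2$, where the $\pi_i$ are the fitted probabilities. If $R^\top v\ne0$, the constrained maximizer is therefore unique, has the sign of $R^\top v$, and satisfies
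$$|T(v)|\ge\min\Big\{\frac{|R^\top v|}{N\|v_c\|^2},\ \frac N{\|v_c\|}\Big\}.$$

Suppose $R^\top W\ge2\gamma N$ with $\gamma>0$; the negative case is symmetric. The Gaussian tail bound gives $P_U(R^\top v<\gamma N)\le e^{-\gamma'N}$ for some $\gamma'>0$, uniformly in $\lambda$. By the Cauchy–Schwarz inequality, the negative part of $T(v)$ has exponentially small expectation.

By Markov's inequality there is a $C'$ such that, with probability at least $1/2$, both $R^\top v\ge\gamma N$ and $\|v_c\|^2\le C'N$. On that event $T(v)\ge\gamma/(C'N)$ for large $N$. Hence $G\ge\gamma/(4C'N)$ throughout $(0,\Lambda]$ for large $N$, and Corollary 3.2(b) applies. ∎

## 4. Exact extrapolation and the range of usable degrees in linear regression

Let $(X_i,Z_i,W_i,\epsilon_i)$ be i.i.d., with
$$Y_i=\beta_0+\beta_XX_i+\beta_ZZ_i+\epsilon_i,\qquad W_i\mid X_i,Z_i,\epsilon_i\sim\text{Poisson}(X_i),\qquad\beta_X\ne0 .$$
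The error $\epsilon$ is independent of $(X,Z)$, with mean zero and finite variance. The pair $(X,Z)$ has a finite nonsingular covariance matrix. The covariate $Z$ may be omitted, which covers the setting of the theorem of Yang et al.

Let $\tau^2>0$ be the residual variance of $X$ after linear regression on $(1,Z)$, and put
$$\rho=1+\tau^2/m>1 .$$
Without $Z$, this is the dispersion index $\operatorname{Var}[W]/E[W]$.

Let $P$ be the projection orthogonal to the intercept and $Z$, and let $d$ be its rank. Put $w=PW$ and $y=PY$. The least squares slope is $T(v)=y^\top v/\|Pv\|^2$, and $\hat\beta_{\rm naive}=T(W)$. For $d\ge3$ we have $\ell^2\le\|y\|^2/\{\hat\sigma^2(d-2)\}$, so Proposition 2.1 applies. Define
$$k=\frac d2-1,\qquad a=\frac{\|w\|^2}{2\hat\sigma^2}.$$
By the strong law, almost surely $\hat\sigma^2\to m$, $b/N\to E[W^2]/(2m)$, $\|y\|^2=O(N)$, and
$$\frac{\|w\|^2}N\to m\rho,\qquad\frac ak\to\rho,\qquad\hat\beta_{\rm naive}\to\beta_X\frac{\rho-1}\rho.\tag{8}$$
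All limits below are taken on this event.

**Theorem 4.1.** *Whenever $d\ge3$ and $w\ne0$, the exact extrapolant is*
$$G(-1)=-\hat\beta_{\rm naive}\;a\int_0^1(1-t)^ke^{at}\,dt,$$
*so its sign is opposite to that of the naive slope. Almost surely, $G(-1)/\beta_X\to-\infty$ and*
$$\frac1N\log|G(-1)|\ \longrightarrow\ \frac{\rho-1-\log\rho}2>0 .$$
*Moreover, almost surely $|G(\lambda)|\to\infty$ for every $\lambda\in(-\rho,0)$. The exact extrapolant therefore satisfies (R1) on no real set that has $-1$ as a limit point.*

*Proof.* We begin with a classical calculation of the mean of a least squares slope under Gaussian covariate error (compare Richardson and Wu, 1970). For $\lambda>0$, let $\nu=\lambda\hat\sigma^2$ and $\xi=w+\nu^{1/2}PU$. Completing the square gives
$$E_U\big[\xi e^{-u\|\xi\|^2}\big]=w\,(1+2u\nu)^{-d/2-1}\exp\Big(-\frac{u\|w\|^2}{1+2u\nu}\Big).$$
Integrate over $u>0$, which is permitted because $E_U\|\xi\|^{-1}<\infty$. Substitute $t=2u\nu/(1+2u\nu)$ and take the inner product with $y$. This yields
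$$G(\lambda)=\hat\beta_{\rm naive}\,h(\lambda),\qquad h(\lambda)=\frac a\lambda\int_0^1(1-t)^ke^{-at/\lambda}\,dt.\tag{9}$$
Both sides are analytic on $\mathbb C\setminus\{0\}$, so (9) holds there. Setting $\lambda=-1$ proves the first claim.

Now let $\lambda\in(-\rho,0)$ and $a'=a/|\lambda|$. The substitution $u=a'(1-t)$ gives
$$h(\lambda)=-e^{a'}(a')^{-k}\,\Gamma(k+1)\,\Pr(S\le a'),\qquad S\sim\text{Gamma}(k+1,1).$$
Since $a'/k\to\rho/|\lambda|>1$, the probability tends to $1$. By Stirling's formula,
$$\frac1k\log|h(\lambda)|\to\frac\rho{|\lambda|}-1-\log\frac\rho{|\lambda|}>0 .$$
The remaining claims follow from (8) and $k/N\to1/2$. ∎

Polynomial extrapolants can nevertheless be consistent. Their degree has to grow, and it can safely grow up to the order allowed by Theorem 3.1.

**Theorem 4.2.** *Let $0<\kappa<\frac12\min\{1,(\rho-1)/\Lambda\}$. There is a constant $C$ such that the following statements hold almost surely.*

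*(a) For each fixed $K$, $\hat\beta_{[K]}\to\vartheta_K\beta_X$, where*
$$\vartheta_K=\frac{\rho-1}{\sqrt{\rho(\rho+\Lambda)}}\Big\{1+\sum_{n=1}^K\frac{r^n+r^{-n}}{r(\rho)^n}\Big\}\in(0,1).$$

*(b) If $K_N\to\infty$ and $K_N\le\kappa N$, then $\max_{K_N\le n\le\kappa N}|\hat\beta_{[n]}-\beta_X|\to0$.*

*(c) The lower bound (7) holds for all large $N$.*

*Proof.* For $t>0$, let $f_t(\lambda)=t/(t+\lambda)$. The Fourier series of the Poisson kernel gives
$$c_n(f_t)=\{t/(t+\Lambda)\}^{1/2}\,r(t)^{-n}.$$
Since $r(\rho)>r$, summing the geometric series gives
$$c_0(f_\rho)+\sum_{n\ge1}c_n(f_\rho)(r^n+r^{-n})=f_\rho(-1)=\frac\rho{\rho-1}.\tag{10}$$

For $\lambda>0$, a change of variable in (9) yields
$$h(\lambda)=\int_0^\infty(1-\lambda u/a)_+^k\,e^{-u}\,du.\tag{11}$$
Thus $0\le h\le1$ and $h\to f_\rho$ pointwise, so $c_n(h)\to c_n(f_\rho)$ for each $n$. Every term in (10) is positive, and (a) follows from (1) and (8).

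For (b), we need a bound on $c_n(h)$ that is uniform in $n$. Jacobi's formula states that, for $\phi\in C^n[-1,1]$,
$$\int_0^\pi\phi(\cos\theta)\cos n\theta\,d\theta=\frac1{(2n-1)!!}\int_0^\pi\phi^{(n)}(\cos\theta)\sin^{2n}\theta\,d\theta .$$
Hence $c_n(f)$ is the integral of $(-1)^nf^{(n)}$ against a positive weight that does not depend on $f$.

For $n<k$, put $t_n=a/(k-n)$. Differentiating (11) and using $(1-x)_+\le e^{-x}$ gives
$$0\le(-1)^nh^{(n)}(\lambda)\le\Big(\frac ka\Big)^n\frac{n!}{(1+\lambda/t_n)^{n+1}}=\Big(\frac k{k-n}\Big)^n(-1)^nf_{t_n}^{(n)}(\lambda).$$
It follows that $0\le c_n(h)\le\{(1-n/k)\,r(t_n)\}^{-n}$, where
$$(1-n/k)\,r(t_n)=\frac1\Lambda\Big\{\sqrt{a/k}+\sqrt{a/k+(1-n/k)\Lambda}\Big\}^2 .$$
By (8) and the choice of $\kappa$, for large $N$ and all $n\le\kappa N$ we have $n<k$, and this quantity is at least
$$r_*=\frac1\Lambda\Big\{\sqrt{(1+\rho)/2}+\sqrt{1+\Lambda}\Big\}^2>r .$$

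The terms $c_n(h)(r^n+r^{-n})$ with $n\le\kappa N$ are therefore dominated by the summable sequence $2(r/r_*)^n$. By dominated convergence, the partial sums ending anywhere between $K_N$ and $\kappa N$ converge uniformly to (10). Multiplying by $\hat\beta_{\rm naive}$ proves (b).

Finally, $b/N$ converges to a constant, $L=O(1)$, and $c_0\to\vartheta_0\beta_X\ne0$. Part (c) is then Corollary 3.2(b). ∎

We close the section with two procedures that avoid the divergence. For complex $s$, extend the least squares formula algebraically by
$$F(s,u)=\frac{y^\top w+s\hat\sigma\,y^\top u}{Q(s,u)},\qquad Q(s,u)=\|w\|^2+2s\hat\sigma\,w^\top u+s^2\hat\sigma^2\|Pu\|^2 .$$
The first procedure is the imaginary noise of Stefanski and Cook (1995). The second keeps real pseudo-errors but makes them bounded.

**Proposition 4.3.** *Let $G_\infty(\lambda)=\beta_X(\rho-1)/(\rho+\lambda)$. The following statements hold almost surely.*

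*(a) For Gaussian $U$ and $\lambda<0$, let $G^{\rm im}(\lambda)=E_UF(i|\lambda|^{1/2},U)$. Then $G^{\rm im}$ is continuous for large $N$ and converges to $G_\infty$ uniformly on compact subsets of $(-\rho,0)$. In particular, $G^{\rm im}(-1)\to\beta_X$.*

*(b) If the $U_i$ are replaced by independent fair signs, the exact extrapolant at $-1$ converges to $\beta_X$. If also $\Lambda<\rho-1$, then $\sup_{n\ge K_N}|\hat\beta_{[n]}-\beta_X|\to0$ for every $K_N\to\infty$.*

*Proof.* By the Cauchy–Schwarz inequality, $Q$ factors as
$$Q(s,u)=\|w\|^2(1+s\zeta)(1+s\bar\zeta),\qquad|\zeta|=\hat\sigma\|Pu\|/\|w\| .$$
Fix $1<\rho_1<\rho_2<\rho$, and let $\mathcal E=\{\|U\|^2\le N\rho_2/\rho_1\}$. On $\mathcal E$, for $|s|^2\le\rho_1$, we have $|s\zeta|^2\le\rho_2/\rho+o(1)$. Hence $|Q|/N$ is bounded away from zero there, and $F$ is uniformly bounded.

For both laws of $U$, we have $y^\top U/N\to0$, $w^\top U/N\to0$ and $\|PU\|^2/N\to1$ in probability, and $P_U(\mathcal E)\to1$. Bounded convergence gives
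$$\sup_{|s|^2\le\rho_1}\big|E_U[F(s,U)\mathbf 1_{\mathcal E}]-G_\infty(s^2)\big|\to0.\tag{12}$$

For (a), let $s=i|\lambda|^{1/2}$ with $\lambda$ in a compact subset of $(-\infty,0)$. Then $\operatorname{Im}Q=2|s|\hat\sigma\|w\|\,\xi_1$, where $\xi_1=w^\top U/\|w\|$ is standard normal. Given $\xi_1$, $\operatorname{Re}Q$ is a constant minus $|s|^2\hat\sigma^2\chi^2_{d-1}$, so its conditional density is uniformly bounded. Therefore
$$E_U|Q|^{-3/2}\le E_U\big[\,|\operatorname{Im}Q|^{-3/4}\,|\operatorname{Re}Q|^{-3/4}\big]=O(1).$$
The numerator of $F$ has $L^6$ norm $O(N)$, so $F$ has $L^{6/5}$ norm $O(N)$ by Hölder's inequality. Uniform integrability gives the continuity of $G^{\rm im}$. Since $P_U(\mathcal E^c)$ is exponentially small,
$$E_U[\,|F|\mathbf 1_{\mathcal E^c}]\le O(N)\,P_U(\mathcal E^c)^{1/6}\to0 .$$
Together with (12), this proves (a).

For (b), the event $\mathcal E$ is certain. For large $N$, the function $E_UF(s,U)$ is even and analytic on $|s|^2<\rho_1$. It is therefore an analytic function of $\lambda=s^2$ that continues the simulated curve, and (12) gives the first claim.

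If $\Lambda<\rho-1$, choose $t>1$ and $\rho_1$ with $\Lambda+t<\rho_1<\rho$. The ellipse with foci $0$ and $\Lambda$ through $-t$ lies in $|\lambda|<\rho_1$. Moving the contour in (4) to $|q|=1/r(t)$ gives $|c_n|=O(r(t)^{-n})$, uniformly in $n$ and in large $N$. Since $r(t)>r$, dominated convergence and (10) complete the proof. ∎

## 5. Numerical Example

The values in this section come from the formulas above, with $\Lambda=2$. Yang et al. simulate an exponential covariate with mean $10$ and take $\beta_X=1$. With $Z$ independent of $X$, this gives $\rho=11$. Sampling one tenth of the area would give $\rho=2$.

| $\rho$ | $\vartheta_1$ | $\vartheta_2$ | $\vartheta_3$ | $(\rho-1-\log\rho)/2$ |
|---|---|---|---|---|
| 11 | 0.976 | 0.996 | 0.999 | 3.80 |
| 2 | 0.596 | 0.742 | 0.835 | 0.15 |

When $\rho=11$, a quadratic extrapolant has an asymptotic bias below one percent. When $\rho=2$, it loses a quarter of the slope, so there is good reason to raise the degree.

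Now take $N=100$, so that $k=48$. Consider a data set with the typical values $a=\rho d/2=539$ and $\hat\beta_{\rm naive}=10/11$ for $\rho=11$. For integer $k$, equation (11) becomes
$$h(\lambda)=\int_0^\infty(1-\lambda u/a)^ke^{-u}\,du\;-\;k!\,(-\lambda/a)^ke^{-a/\lambda}.$$
The first term is a polynomial, and extrapolating it alone gives the slope estimate $0.998$. The second term is smaller than $10^{-172}$ in absolute value on $(0,2]$, so no simulation would reveal it. At $\lambda=-1$ it dominates, and the exact extrapolant is approximately $-10^{164}$.

## 6. Conclusion

Gaussian pseudo-errors and equivariance together place an essential singularity between the simulated SIMEX curve and its target, whenever (C1)–(C3) hold. In the linear model of Section 4, the consistency of POI-SIMEX therefore cannot be justified by exact extrapolation at fixed sample size. It can be justified by imaginary noise, by random-sign pseudo-errors, or by polynomial extrapolants whose degree tends to infinity while remaining below $\kappa N$. A barrier of order $N$ also applies to the logistic and Cox estimators of Corollary 3.3.

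These results concern the limit of infinitely many simulations. They imply no instability at the low degrees used in practice, and they leave intact the theory based on a correct parametric form for the limiting curve. The lower bound finds a divergent degree in every sufficiently high range, and does not assert divergence at each degree. We have determined the order of the transition in linear regression, but its exact constant remains open.

## Data availability

No data were used. Section 5 evaluates closed-form expressions.
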